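# A Short Convergence Proof for Stochastic Power Control with Averaging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Power control is considered for a cellular uplink with fixed linear or decision feedback multiuser receivers. The main theorem of Das and Varanasi on averaged stochastic power control assumes feasible signal-to-interference ratio (SIR) targets, perfect feedback and a sufficiently small fixed step size. It asserts that $n$ times the mean-squared error (MSE) after $n$ updates tends to a finite, positive limit. We give a short, self-contained proof for the usual signal model of white Gaussian noise and independent data blocks with time-invariant statistics and finite fourth moments. The covariance of the power measurements is exactly quadratic in the transmit powers, so the first two moments of the error are the iterates of one affine contraction. Summing the update rule then gives the theorem. The existence and positivity of the limit are both proved, and the powers are not assumed to be bounded.

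## I. INTRODUCTION AND SYSTEM MODEL

Stochastic power control seeks the smallest transmit powers that meet given SIR targets, using only measured receiver outputs [1], [2]. Das and Varanasi [3] combined it with the averaging method of Ruppert and Polyak [4], [5], [6]. Their main result [3, Theorem 3] is that the averaged powers $\tilde{\mathbf w}(n)$ and the optimum powers $\mathbf w^*$ satisfy

$$0<\lim_{n\to\infty} nE\|\tilde{\mathbf w}(n)-\mathbf w^*\|^2\le\delta<\infty \tag{1}$$

for feasible targets, perfect feedback and a small fixed step size. The proof outlined there assumes bounded powers. It imports from [5] an expansion of the error with a doubly indexed family of matrix weights, together with estimates on those weights. It gives no argument for the existence or positivity of the limit. (We have not been able to consult the later journal paper [7].)

The shortest route to such results that we know sums the update rule, which expresses the averaged error as a martingale plus a boundary term; see Mou *et al.* [8] and Durmus *et al.* [9]. We use this identity too. It leaves two tasks:

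- The iterates must be shown to be stable in mean square. This is done through a similarity transformation in [8], [10], and through a Lyapunov equation and products of random matrices in [9].
- The noise covariance, which depends on the iterate, must be shown to settle down. The central limit theorem of [8] handles this through ergodicity of the Markov chain of iterates.

Moreover, these papers treat updates that are affine in the iterate for each realization of the data. The power update contains terms $\sqrt{w_kw_l}$ and is not even Lipschitz, so their theorems do not give (1).

In this paper a single finite-dimensional contraction performs both tasks, because the square roots disappear from the first two moments. The devices involved are known. Exact second-moment calculations were used for averaged least-mean-squares by Défossez and Bach [11]. Closed moment equations are the basis of the theory of polynomial processes [12], and a discrete-time criterion for their convergence appears in [13, Sec. 2.1]. Weighted maximum norms are standard in deterministic power control [14]. To our recollection, a quadratic upper bound on the measurement noise is already used in [1]. Our contribution is to combine these ideas into a complete proof of (1), which invokes no result from the papers cited.

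We use the model of [3], with the users numbered $1,\dots,K$ across all cells. If $\mathcal U_j$ is the set of users of base $j$, its matched filter outputs in one symbol interval are

$$\mathbf y_j=\sum_{k\in\mathcal U_j}\sqrt{w_kg_{kj}}\,\mathbf s_{kj}x_k+\sum_{k\notin\mathcal U_j}\sqrt{w_kg_{kj}}\left(\mathbf s^-_{kj}x^-_{kj}+\mathbf s^+_{kj}x^+_{kj}\right)+\mathbf n_j. \tag{2}$$

Here $w_k$ is the power of user $k$ and $x_k$ is its current symbol, while $x^-_{kj},x^+_{kj}$ are the two consecutive symbols of an out-of-cell user that overlap the interval. The gains $g_{kj}$ and the signatures are fixed.

Powers change once per block of $M\ge2$ symbols. As in [3], only the first $M-1$ intervals of a block are used, and they involve only the symbols and powers of that block. We spell out the statistical model, part of which is implicit in [3]:

- **(A1)** Symbol blocks are independent across users and across time, and each user's blocks have a common distribution.
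- **(A2)** The symbols have zero mean, unit variance and finite fourth moments, and consecutive symbols are uncorrelated.
- **(A3)** The noise vectors $\mathbf n_j\sim\mathcal N(\mathbf 0,\sigma_j^2\mathbf I)$, with $\sigma_j^2>0$, are independent across bases and intervals, and independent of the symbols.

A user's symbols within a block may be dependent, as in coded transmission. Inequalities and absolute values of vectors and matrices are taken entrywise.

## II. MULTIUSER RECEIVERS

The decision statistic of user $i\in\mathcal U_j$ is

$$v_i=\mathbf f_i^T\Big(\mathbf y_j-\sum_{k\in\mathcal P_i}\sqrt{w_kg_{kj}}\,\mathbf s_{kj}\hat x_k\Big),$$

where $\mathbf f_i$ is a fixed filter with $g_{ij}(\mathbf f_i^T\mathbf s_{ij})^2>0$. The set $\mathcal P_i$ is empty for a linear receiver. With decision feedback, it consists of the in-cell users decoded before user $i$.

Perfect feedback means that $\hat x_k=x_k$. Treating the noise as source $0$, with power $w_0=1$, we then have

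$$v_i=\sum_{k=0}^K\sqrt{w_k}\,\xi_{ik}, \tag{3}$$

where $\xi_{i0}=\mathbf f_i^T\mathbf n_j$ and, for $k\ge1$, $\xi_{ik}$ is a fixed linear combination of symbols of user $k$. The $\xi$'s have zero mean, and the families belonging to different sources are independent.

For $1\le i,k\le K$, let $H_{ik}=E\xi_{ik}^2$ and $t_i=E\xi_{i0}^2$. These are the same in every interval, and $H_{ii},t_i>0$.

## III. OPTIMUM POWER CONTROL

The SIR of user $i$ is $H_{ii}w_i/(\sum_{k\ne i}H_{ik}w_k+t_i)$, and its target is $\gamma_i^*>0$. Let

$$\boldsymbol\Gamma=\operatorname{diag}\{\gamma_i^*\},\qquad \mathbf D=\operatorname{diag}\{\gamma_i^*/H_{ii}\},\qquad \mathcal X=\mathbf D\mathbf H-\boldsymbol\Gamma\ge\mathbf 0,\qquad \mathbf A=\mathbf I-\mathcal X.$$

The targets are met exactly when $\mathbf A\mathbf w\ge\mathbf D\mathbf t$. They are *feasible* if some vector $\mathbf p>\mathbf 0$ meets them. Fix such a $\mathbf p$ and put $\eta=\min_i(\mathbf D\mathbf t)_i/p_i\in(0,1]$. Then

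$$\mathcal X\mathbf p\le(1-\eta)\mathbf p. \tag{4}$$

Hence $\sum_{r\ge0}\mathcal X^r$ converges, so $\mathbf A^{-1}$ exists and is nonnegative. The smallest powers that meet the targets are therefore $\mathbf w^*=\mathbf A^{-1}\mathbf D\mathbf t$.

## IV. DISTRIBUTED STOCHASTIC POWER CONTROL

Block $n$ is sent with powers $\mathbf w(n-1)$, starting from any fixed $\mathbf w(0)\ge\mathbf 0$. Let $v_i(n,m)$ be the decision statistic in its $m$th interval. The measurement and update in [3] are

$$z_i(n)=\frac1{M-1}\sum_{m=1}^{M-1}v_i(n,m)^2,$$

$$\mathbf w(n)=\mathbf w(n-1)+a\big(\mathbf D\mathbf z(n)-(\mathbf I+\boldsymbol\Gamma)\mathbf w(n-1)\big). \tag{5}$$

We take $0<a\le a_1\triangleq1/(1+\max_i\gamma_i^*)$, which keeps the powers nonnegative. The properties of the measurements that we need are stated next.

**Lemma 1:** Assume (A1)–(A3) and perfect feedback. If $\mathbf z$ is measured in a block sent with fixed powers $\mathbf w\ge\mathbf 0$, then

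(a) $E\mathbf z=\mathbf H\mathbf w+\mathbf t$;

(b) every entry of $\operatorname{Cov}(\mathbf z)$ is a polynomial in $\mathbf w$ of degree at most two;

(c) $\operatorname{Var}(z_i)\ge2t_i^2/(M-1)$.

**Proof:** A product of $\xi$'s has mean zero if some source occurs in it exactly once. When $v_i(m)^2$ is expanded by (3), only the terms $w_k\xi_{ik}(m)^2$ therefore contribute to the mean. This gives (a).

When $v_i(m)^2v_{i'}(m')^2$ is expanded, a term contributes only if its four sources are $k,k,l,l$ in some order, possibly with $k=l$. Its mean is then a constant times $w_kw_l$. Together with (a), this gives (b).

Given the symbols, $v_i(m)=b_m+\nu_m$, with constants $b_m$ and independent $\nu_m\sim\mathcal N(0,t_i)$. Since $\operatorname{Var}((b_m+\nu_m)^2)=4b_m^2t_i+2t_i^2$, the conditional variance of $z_i$ is at least $2t_i^2/(M-1)$. Hence so is its variance. ∎

## V. STOCHASTIC POWER CONTROL WITH AVERAGING

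The averaging step in [3, eq. (20)] computes $\tilde{\mathbf w}(n)=\frac1n\sum_{r=0}^{n-1}\mathbf w(r)$. We now prove the main result.

**Theorem 1:** Assume (A1)–(A3), feasible targets and, for decision feedback receivers, perfect feedback. There is an $a_0>0$ such that, for every fixed step size $a\in(0,a_0)$,

$$\lim_{n\to\infty}nE\|\tilde{\mathbf w}(n)-\mathbf w^*\|^2$$

exists, is finite and positive, and does not depend on $\mathbf w(0)$. In particular, (1) holds.

**Proof:** Let $\boldsymbol\epsilon(n)=\mathbf w(n)-\mathbf w^*$ and $\boldsymbol\beta(n)=\mathbf D(\mathbf H\mathbf w(n-1)+\mathbf t-\mathbf z(n))$. With $\mathbf P=\mathbf I-a\mathbf A$, the update (5) reads

$$\boldsymbol\epsilon(n)=\mathbf P\boldsymbol\epsilon(n-1)-a\boldsymbol\beta(n). \tag{6}$$

The symbols and noise of block $n$ are independent of the past, so Lemma 1 applies conditionally on the past. By (a), $\boldsymbol\beta(n)$ has conditional mean zero. By (b), its conditional covariance has the form $\mathbf C+\mathcal L(\boldsymbol\epsilon,\boldsymbol\epsilon\boldsymbol\epsilon^T)$ at $\boldsymbol\epsilon=\boldsymbol\epsilon(n-1)$. Here $\mathbf C$ is a constant matrix and $\mathcal L:\mathbb R^K\times\mathbb R^{K\times K}\to\mathbb R^{K\times K}$ is linear. Neither depends on $n$ or $a$. By induction, all second moments are finite.

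*Step 1: The moments converge.* Put $\boldsymbol\mu_n=E\boldsymbol\epsilon(n)$, $\mathbf S_n=E\boldsymbol\epsilon(n)\boldsymbol\epsilon(n)^T$ and $\mathbf R_n=E\boldsymbol\beta(n)\boldsymbol\beta(n)^T$. Then

$$\boldsymbol\mu_n=\mathbf P\boldsymbol\mu_{n-1},\qquad \mathbf S_n=\mathbf P\mathbf S_{n-1}\mathbf P^T+a^2\mathbf R_n,\qquad \mathbf R_n=\mathbf C+\mathcal L(\boldsymbol\mu_{n-1},\mathbf S_{n-1}). \tag{7}$$

Thus the pairs $(\boldsymbol\mu_n,\mathbf S_n)$ are the iterates of one affine map, whose linear part is

$$(\boldsymbol\mu,\mathbf S)\mapsto(\mathbf P\boldsymbol\mu,\mathbf P\mathbf S\mathbf P^T)+a^2\,(\mathbf 0,\mathcal L(\boldsymbol\mu,\mathbf S)). \tag{8}$$

Define the norm of $(\boldsymbol\mu,\mathbf S)$ to be the least $c$ such that $|\boldsymbol\mu|\le c\,\mathbf p$ and $|\mathbf S|\le c\,\mathbf p\mathbf p^T$. The matrix $\mathbf P=(1-a)\mathbf I+a\mathcal X$ is nonnegative, and $\mathbf P\mathbf p\le(1-a\eta)\mathbf p$ by (4). For a pair of norm $c$ we therefore have

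$$|\mathbf P\boldsymbol\mu|\le c(1-a\eta)\mathbf p,\qquad |\mathbf P\mathbf S\mathbf P^T|\le c\,(\mathbf P\mathbf p)(\mathbf P\mathbf p)^T\le c(1-a\eta)\mathbf p\mathbf p^T.$$

Let $\ell>0$ bound the operator norm of $(\boldsymbol\mu,\mathbf S)\mapsto(\mathbf 0,\mathcal L(\boldsymbol\mu,\mathbf S))$, and set $a_0=\min\{a_1,\eta/\ell\}$. For $a<a_0$, the map (8) has norm at most $1-a\eta+a^2\ell<1$.

By the contraction principle, $(\boldsymbol\mu_n,\mathbf S_n)$ converges to a limit independent of $\mathbf w(0)$. By (7), so does $\mathbf R_n$. Its limit $\mathbf R$ is positive semidefinite, and it is nonzero because Lemma 1(c) gives $R_{ii}\ge2D_{ii}^2t_i^2/(M-1)$.

*Step 2: The updates telescope.* Write (6) as $\mathbf A\boldsymbol\epsilon(r-1)=(\boldsymbol\epsilon(r-1)-\boldsymbol\epsilon(r))/a-\boldsymbol\beta(r)$. Summing over $r=1,\dots,n$ gives

$$\sqrt n\,(\tilde{\mathbf w}(n)-\mathbf w^*)=\frac{\mathbf A^{-1}(\boldsymbol\epsilon(0)-\boldsymbol\epsilon(n))}{a\sqrt n}-\frac1{\sqrt n}\sum_{r=1}^n\mathbf A^{-1}\boldsymbol\beta(r).$$

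The first term tends to zero in mean square, since $\mathbf S_n$ is bounded. The $\boldsymbol\beta(r)$ are uncorrelated, so the second term has mean-squared norm $\frac1n\sum_{r=1}^n\operatorname{tr}(\mathbf A^{-1}\mathbf R_r\mathbf A^{-T})$. Since $\mathbf R_r\to\mathbf R$, the triangle inequality in $L^2$ yields

$$\lim_{n\to\infty}nE\|\tilde{\mathbf w}(n)-\mathbf w^*\|^2=\operatorname{tr}(\mathbf A^{-1}\mathbf R\mathbf A^{-T}). \tag{9}$$

This is the sum of the squared entries of the nonzero matrix $\mathbf A^{-1}\mathbf R^{1/2}$, so it is finite and positive. ∎

The proof also identifies the best constant $\delta$ in (1). It is given by (9), with $\mathbf R$ found from the linear fixed-point equations of (7).

Note that the boundedness assumption in the outline of [3] cannot hold for the recursion (5). Indeed, $w_i(1)\ge aD_{ii}z_i(1)$, and Gaussian noise makes $z_i(1)$ unbounded. Step 1 takes the place of that assumption.

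## VI. NUMERICAL EXAMPLE

The following example illustrates (9) and the role of the step size. It is not part of the proof.

**Example 1:** Consider one user with target $\gamma$, $H_{11}=t_1=1$, and i.i.d. symbols with $\operatorname{Var}(x^2)=\kappa$. Then $A=1$, $w^*=\gamma$ and $\operatorname{Var}(z)=(\kappa w^2+4w+2)/(M-1)$. At the fixed point of (7) we have $\mu=0$ and $S=aR/(2-a)$. For small $a$, the limit (9) is therefore

$$R=\frac{\gamma^2(\kappa\gamma^2+4\gamma+2)}{M-1-a\kappa\gamma^2/(2-a)}.$$

For binary antipodal symbols $\kappa=0$, and the limit does not depend on the step size.

Now take $\gamma=8$, $M=2$, equiprobable 4-PAM symbols ($\kappa=0.64$), $w(0)=w^*$ and $a=0.1<a_1$. Then (7) becomes $S_n=1.2196\,S_{n-1}+a^2C$ with $C>0$, so $S_n$ grows exponentially. But

$$\epsilon(n)=(n+1)(\tilde w(n+1)-w^*)-n(\tilde w(n)-w^*),$$

so (1) would force $S_n=O(n)$. Hence (1) fails here, although $a$ lies in the range $0<a<2/\min_i\operatorname{Re}\lambda_i(\mathbf A)$ mentioned in the outline of [3]. The words "sufficiently small" in that theorem must therefore take the measurement noise into account, as $a_0$ does.

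## VII. CONCLUSIONS

We have proved the Das–Varanasi theorem under the signal model (A1)–(A3), for feasible targets, perfect feedback and all sufficiently small fixed step sizes. Because the measurement covariance is quadratic in the powers, one contraction gives both mean-square stability and convergence of the noise covariance. A telescoping sum then gives the exact limit. No eigenvalue analysis, matrix-weight expansion, ergodic theorem or bound on the powers is required.
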